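# The Price of Learning Privately by Sampling from Gibbs Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a draw from a Gibbs posterior can be from the best Differentially Private (DP) learner. The setting is binary classification on a countable domain, with pure $\epsilon$-DP, $\epsilon\le1$, and expected excess error $\alpha\le1/64$. In the worst case over concept classes, posterior sampling multiplies the optimal sample size by $\Theta(\ln(1/\alpha))$ in the realizable case and by $\Theta(\ln(1/\alpha)+\epsilon/\alpha)$ in the agnostic case. The lower bounds hold for every prior, every additive energy and any fixed finite number of adaptive private draws. One data dependent draw attains the upper bounds, in the agnostic case with a randomly chosen prior on real-valued classifiers. At $\epsilon=1$, an agnostic problem that can be solved privately with $n$ examples can require $n^{3/2-o(1)}$ examples for posterior sampling, and the exponent $3/2$ is exact.

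## 1 Introduction

Oneto, Ridella and Anguita [1] study the algorithm that draws one classifier from Catoni's posterior [2], which they call Catoni's inspired DP algorithm (CDP). At inverse temperature $\gamma$ it is $2\gamma/n$-DP. They use this to bound its generalization error, and recommend $\gamma$ of order $\sqrt n$. Their benchmark is the Gibbs classifier built on the same posterior. We take a harder benchmark: with the best prior and temperature, does the CDP learn as well as *any* equally private algorithm?

Earlier work suggests that it might. The CDP is the exponential mechanism [3] applied to the empirical error, and it is the generic private learner of [4]. Beimel, Nissim and Stemmer [5] proved that, with a suitable prior, it is optimal up to constants for every class when accuracy and privacy are fixed. See [6] and [7, App. B] for recent accounts. In the agnostic case, Li, Wang and Ye [8] obtained better upper bounds with a different algorithm, but that does not exclude a better prior for the CDP. The lower bounds we know do not exclude one either. Those of [9] concern proper learners, and the limitation of PAC-Bayes in [10] concerns a class that no private algorithm learns.

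We show that no prior closes the gap, and we find the worst-case gap up to universal constants (Theorem 6). The gap survives surrogate losses, private Bayesian posteriors [11], and priors built from earlier private draws [12]. The realizable upper bound is essentially that of [5], and the agnostic one refines it with a margin argument. The main contribution is the pair of matching separations.

The separations use a class in which two examples together identify a concept, although bounded summaries of the separate examples say almost nothing about its labels. A private posterior turns out to depend only on such summaries. The construction borrows the number-on-the-forehead model of [13]. A different link between communication and private learning is due to [14].

## 2 Differential Privacy and Sample Complexity

Let $\mathcal X$ be countable, $\mathcal Y=\{-1,+1\}$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $[N]=\{1,\dots,N\}$. A classifier is a function $f:\mathcal X\to[-1,1]$, with loss $\ell(f,(x,y))=(1-yf(x))/2$. This is the hard loss when $f$ is binary. In general it is the error probability of predicting $+1$ with probability $(1+f(x))/2$.

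We write $L(f)$, or $L_P(f)$, for the risk under a distribution $P$. For a dataset $s\in\mathcal Z^n$, the empirical error and empirical measure are $\widehat L(f)$ and $\widehat P$. Neighboring datasets differ in one example. Throughout, $0<\alpha\le1/64$ and $0<\epsilon\le1$, and $c,C$ denote positive universal constants.

**Definition 1** ([15])**.** *An algorithm $\mathscr A$ is $\epsilon$-DP if $\mathbb P\{\mathscr A(s)\in W\}\le e^\epsilon\,\mathbb P\{\mathscr A(\dot s)\in W\}$ for all neighbors $s,\dot s$ and all measurable $W$.*

Let $\mathcal H$ be a class of at least three binary concepts, and let $F$ be the output of $\mathscr A$ on $n$ i.i.d. examples. We call $\mathscr A$ an *agnostic learner* if $\mathbb EL(F)\le\inf_{\mathcal H}L+\alpha$ for every $P$. We call it a *realizable learner* if this holds for every $P$ under which some concept has zero risk. The output need not lie in $\mathcal H$. The least sample sizes of $\epsilon$-DP learners of the two kinds are $n^{\rm ag}_{\rm opt}$ and $n^{\rm re}_{\rm opt}$. We consider classes for which they are finite.

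We need two known results. The second claim of the first one is the Gibbs variational principle.

**Theorem 1** ([2, 3])**.** *Let $\pi$ be a prior and $q(\theta,s)$ a bounded score that changes by at most $1/n$ between neighbors. A draw from $Q_s\propto e^{-\gamma q(\cdot,s)}\pi$ is $2\gamma/n$-DP. Whenever $\pi(W)>0$,*
$$\mathbb E_{Q_s}q\le\mathbb E_{\pi(\cdot|W)}q+\gamma^{-1}\ln(1/\pi(W)).$$

The CDP is the case $q=\widehat L$. When $\pi$ is uniform on a finite set $V$ and $\gamma=\epsilon n/2$, we speak of *private selection*. Its expected score is within $2\ln|V|/(\epsilon n)$ of the minimum.

**Theorem 2** (see [16])**.** *For a family of sets with VC dimension at most $d$ and growth function $\Pi$,*
$$\mathbb E\sup|P-\widehat P|\le C\sqrt{d/n},\qquad \mathbb E\sup(P-2\widehat P)\le C(1+\ln\Pi(2n))/n .$$

Our lower bounds apply to the following family of algorithms.

**Definition 2.** *A private posterior draw samples $\theta$ from*
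$$Q_s(d\theta)\propto\exp\Big(-\sum_{i=1}^nu_i(\theta,z_i)\Big)\pi(d\theta).$$
*The parameter space, the prior and the real energies $u_i$ are arbitrary, provided that $s\mapsto Q_s$ is well defined and $1$-DP. A Posterior Sampling (PS) algorithm makes a fixed finite number of such draws on its dataset and outputs a classifier determined by them. The prior and energies of each draw may depend measurably on the earlier draws.*

Every $\epsilon$-DP CDP is a PS algorithm. A first draw with $u_i=0$ allows a random prior, and the dependence of $u_i$ on $i$ allows sample splitting. We write $n^{\rm ag}_{\rm PS}$ and $n^{\rm re}_{\rm PS}$ for the least sample sizes of PS learners whose output is $\epsilon$-DP. All their ingredients may depend on $\mathcal H,\alpha,\epsilon$ and $n$.

## 3 What Catoni's inspired DP algorithm achieves

Any private learner supplies a prior. We include the argument of [5], adapted to expected error.

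**Lemma 1.** *There are a prior $\pi_0$ and a number $1\le R\le C\alpha\epsilon\,n^{\rm re}_{\rm opt}$ such that $\pi_0\{L_P\le1/8\}\ge e^{-R}$ for every realizable $P$.*

*Proof.* Let $\mathscr A$ be an $\epsilon$-DP realizable learner with $n=n^{\rm re}_{\rm opt}$. Fix $x_0\in\mathcal X$ and let $s^y$ consist of $n$ copies of $(x_0,y)$. Let $\pi_0$ be the average of the laws of $\mathscr A(s^{+1})$ and $\mathscr A(s^{-1})$.

If $h$ realizes $P$, run $\mathscr A$ on a sample from $(1-32\alpha)\delta_{(x_0,h(x_0))}+32\alpha P$. Then $\mathbb EL_P(F)\le1/32$. By Markov's inequality, with probability at least $1/2$ we have $L_P(F)\le1/8$ and the sample differs from $s^{h(x_0)}$ in at most $128\alpha n$ places. Iterating Definition 1 gives the mass bound with $R=\ln4+128\alpha\epsilon n$.

It remains to show that $\alpha\epsilon n\ge c$. As $|\mathcal H|\ge3$, two concepts agree at some $x_1$ and disagree at some $x_2$. Give these points masses $1-8\alpha$ and $8\alpha$. The mean of $(1+F(x_2))/2$ is at least $7/8$ under one labeling and at most $1/8$ under the other. Changing one example changes this mean by at most $\epsilon$, and on average $8\alpha n$ examples change. So $8\alpha\epsilon n\ge3/4$. ∎

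**Theorem 3.** *Let $n=n^{\rm re}_{\rm opt}$.*

*(a) With a fixed prior on binary classifiers, an $\epsilon$-DP CDP is a realizable learner with at most $Cn\ln(1/\alpha)$ examples. It is an agnostic learner with at most $Cn(1+\epsilon/\alpha)\ln(1/\alpha)$ examples.*

*(b) With a random, data independent prior on $[-1,1]$-valued classifiers, an $\epsilon$-DP CDP is an agnostic learner with at most $Cn(\ln(1/\alpha)+\epsilon/\alpha)$ examples.*

*Proof.* We use the boosting and margin arguments of [17]. Fix $P$ and $h\in\mathcal H$, and let $P^h$ be $P$ relabeled by $h$. For classifiers $f_1,\dots,f_t$ with average $\bar f$, define the realizable distributions
$$P_j\propto2^{\sum_{i<j}\ell(f_i,\cdot)}P^h .$$
Markov's inequality and $2^\ell\le1+\ell$ give
$$P\{h(x)\bar f(x)<1/3\}\le2^{-t/3}\prod_{j=1}^t\big(1+L_{P_j}(f_j)\big).\tag{1}$$
Choose $t\le C\ln(1/\alpha)$ with $(1.2\cdot2^{-1/3})^t\le\alpha/6$.

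(a) Take as prior the law of $\operatorname{sign}\bar f$, with the $f_j$ i.i.d. from $\pi_0$. With probability at least $e^{-Rt}$, every $L_{P_j}(f_j)$ is at most $1/8$. By (1), the set $\{L\le L(h)+\alpha/6\}$ then has prior mass at least $e^{-Rt}$. For $\gamma=6Rt/\alpha$, Theorem 1 gives $\mathbb E\widehat L(F)\le\inf_{\mathcal H}L+\alpha/3$.

With $m$ examples the CDP is $2\gamma/m$-DP. Exchanging a training example with a fresh one therefore gives $\mathbb EL(F)\le e^{2\gamma/m}\,\mathbb E\widehat L(F)$. It suffices to have $2\gamma/m\le\epsilon$ in the realizable case, and $2\gamma/m\le\min(\epsilon,\alpha/3)$ in the agnostic case. Now substitute the bound on $R$.

(b) Draw independent lists $V_1,\dots,V_t$, each of $M=\lceil3e^R\rceil$ samples from $\pi_0$. Clip the functions $3\bar f$, with $f_j\in V_j$, to $[-1,1]$, and let the prior be uniform on the resulting set $V$.

Choose successively $f_j\in V_j$ to minimize $L_{P_j}$. Given the earlier lists, the mean of this minimum is at most $1/8+e^{-3}<0.2$. So (1) gives $\mathbb E\min_VL\le L(h)+\alpha/6$. With $\gamma=3t\ln M/\alpha$, we get $\mathbb E\widehat L(F)\le\inf_{\mathcal H}L+\alpha/2$.

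Each list has Rademacher complexity at most $\sqrt{2\ln M/m}$, and hence so does the set of averages $\bar f$. The loss is $3/2$-Lipschitz in $\bar f$. Symmetrization and contraction [16] give
$$\mathbb E\sup_V(L-\widehat L)\le3\sqrt{2\ln M/m}.$$
Thus $m\ge\max(2\gamma/\epsilon,\,72\ln M/\alpha^2)$ suffices. Since $\ln M\le C\alpha\epsilon n$, the claim follows. ∎

## 4 What posterior sampling cannot achieve

Fix integers $D\ge2$ and $J\ge1$, and an even integer $K\ge2$.

- A *site* is a triple $v=(N,i,u)$ with $N\ge1$, $i\in[D]$ and $u\in[N]^{D-1}$. We call $i$ its *type*.
- The domain consists of the points $(v,j,k)$ with $j\in[J]$ and $k\in[K]$. Each site thus holds $J$ *cells* of $K$ points.
- For $w\in[N]^D$, the *block* $B_w$ is the union of the $D$ sites $(N,i,w_{-i})$, where $w_{-i}$ omits coordinate $i$. We regard $N$ as part of $w$.

Two distinct blocks share at most one site. Each block is a copy of the grid $G=[D]\times[J]\times[K]$.

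A *pattern* $p\in[K]^{D\times J}$ labels $(i,j,k)\in G$ by $+1$ if $k=p_{ij}$, and by $-1$ otherwise. We assign a pattern $p(w)$ to each $w$ through the next lemma.

**Lemma 2.** *The patterns $p(w)$ can be chosen so that, for every fixed $M$,*
$$\sup_{g,\Psi}\big|\mathbb E_w\Psi(g(w),p(w))-\mathbb E_w\mathbb E_p\Psi(g(w),p)\big|\to0\qquad(N\to\infty).$$
*Here $w\in[N]^D$ and $p$ are independent and uniform, $\Psi$ is $[0,1]$-valued, and $g(w)=(g_1(w_{-1}),\dots,g_D(w_{-D}))$ for arbitrary maps $g_i$ into $[M]$.*

*Proof.* Choose the $p(w)$ independently and uniformly. It suffices to treat $M=\lfloor\sqrt N\rfloor$ and, by linearity, binary $\Psi$. The number of pairs $(g,\Psi)$ is then
$$M^{DN^{D-1}}2^{M^DK^{DJ}}=\exp\big(O(N^{D-1}\ln N)\big).$$
For each pair, Hoeffding's inequality bounds the probability of a difference above $N^{-1/4}$ by $2\exp(-2N^{D-1/2})$. The union bound gives a suitable choice for every large $N$. ∎

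Let $h_w$ label $B_w$ according to $p(w)$ and equal $-1$ elsewhere. Let $\mathcal H_{D,J,K}$ be the class of all the $h_w$.

Two positive points in different sites determine $w$, and a site holds at most $J$ positive points. So $\mathcal H_{D,J,K}$ has VC dimension at most $\max(J,2)$. Likewise, the family of blocks has VC dimension at most $2$.

We now isolate the property of PS algorithms that this class exploits. Call a uniformly bounded family of functions on $\mathcal Z^{n+1}$ *sketchable* if for every $\eta>0$ there is an $M$ with the following property. For every member $\Phi$ and every distribution $\nu$ on $\mathcal Z^{n+1}$, there are $g:\mathcal Z\to[M]$ and a function $\Psi$ such that
$$\mathbb E_\nu\big|\Phi(z_1,\dots,z_{n+1})-\Psi(g(z_1),\dots,g(z_{n+1}))\big|\le\eta .$$
The *mean prediction* of an algorithm is $a(s,x)=\mathbb E[(1+\mathscr A(s)(x))/2]$. We view it as a function on $\mathcal Z^{n+1}$ that ignores the last label.

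**Lemma 3.** *For fixed $n$ and $T$, the mean predictions of all PS algorithms with $T$ draws form a sketchable family.*

*Proof.* We use three facts.

1. Uniformly bounded functions of one example are sketchable, by rounding their values.
2. A fixed Lipschitz function of a fixed number of members of sketchable families is sketchable, by concatenating the maps $g$.
3. Mixtures $\int\Phi_\theta\,\pi(d\theta)$ of members of a sketchable family are sketchable. If $|\Phi_\theta|\le B$, an average of $r$ sampled members has expected $L^1(\nu)$ error at most $B/\sqrt r$. Fix a realization with at most this error and apply fact 2.

The case $T=0$ is fact 1. For the induction step, consider the first draw. Fix a dataset $s_0$, and let $\lambda_i(\theta,z)$ be the density, relative to $Q_{s_0}$, of the posterior obtained by putting $z$ in position $i$ of $s_0$. By privacy $\lambda_i\in[1/e,e]$, outside a single null set because $\mathcal Z$ is countable.

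Additivity of the energy gives $Q_s\propto\prod_i\lambda_i(\cdot,z_i)\,Q_{s_0}$. If $a_\theta$ is the mean prediction of the remaining $T-1$ draws, then
$$a(s,x)=\frac{\int a_\theta(s,x)\prod_i\lambda_i(\theta,z_i)\,Q_{s_0}(d\theta)}{\int\prod_i\lambda_i(\theta,z_i)\,Q_{s_0}(d\theta)} .$$
All the factors are bounded, and the denominator is at least $e^{-n}$. On these ranges the products and the quotient agree with globally Lipschitz maps. Facts 1–3 complete the induction. ∎

**Theorem 4.** *For $\mathcal H_{D,J,K}$ we have $n^{\rm ag}_{\rm PS}\ge DJ/(512\alpha^2)$. If $K\le1/(2\alpha)$, we also have $n^{\rm re}_{\rm PS}\ge DJK\ln(K-1)/(8\epsilon)$.*

*Proof.* We first show that a PS learner does no better than if the pattern were unknown.

Let $(P_p)$ be distributions on $G\times\mathcal Y$ such that the labeling $p$ is Bayes optimal for $P_p$. In the realizable case we require it to have zero risk. A *table* is a map $a:(G\times\mathcal Y)^n\times G\to[0,1]$, read as the probability of predicting $+1$. Let $\mathcal E(a,p)\in[0,1]$ be its expected excess risk under $P_p$, and let $\bar{\mathcal E}(a)=\mathbb E_p\mathcal E(a,p)$. Both are $1$-Lipschitz in $\|a\|_\infty$.

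Restricting the mean prediction of a PS learner to $B_w$ gives a table $a_w$. Its accuracy gives $\mathcal E(a_w,p(w))\le\alpha$.

Fix $\eta>0$. Apply Lemma 3 with $\nu$ the law of a uniform table entry in a uniform block $w\in[N]^D$. The number of entries does not depend on $N$. So an $M$ independent of $N$ gives sketched tables $\tilde a_w$, clipped to $[0,1]$, with $\mathbb E_w\|a_w-\tilde a_w\|_\infty\le\eta$.

The table $\tilde a_w$ is determined by the values of the sketch on $B_w\times\mathcal Y$. The values on the site of type $i$ depend only on $w_{-i}$ and have at most $M^{2JK}$ possibilities. For large $N$, Lemma 2 therefore yields
$$\mathbb E_w\bar{\mathcal E}(a_w)\le\mathbb E_w\bar{\mathcal E}(\tilde a_w)+\eta\le\mathbb E_w\mathcal E(\tilde a_w,p(w))+2\eta\le\alpha+3\eta .$$
Taking $\eta<\alpha/6$, we obtain one table $a$ with
$$\bar{\mathcal E}(a)<3\alpha/2,\qquad a(s,x)\le e^\epsilon a(\dot s,x)\ \text{ for all neighbors } s,\dot s.\tag{2}$$

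*Agnostic case.* Split $[K]$ into fixed pairs. Under $P_p$, let the input be uniform on the $DJ$ positive points and their partners. Let the label agree with $p$ with probability $1/2+\beta$, where $\beta=4\alpha$.

Swapping one positive point with its partner preserves the input distribution. The Kullback-Leibler divergence between the two sample laws is
$$\frac n{DJ}\,2\beta\ln\frac{1+2\beta}{1-2\beta}\le\frac{16n\beta^2}{DJ}.$$
If $n\le DJ/(32\beta^2)$, Pinsker's inequality bounds their total variation distance by $1/2$. At both points the two patterns have opposite labels. Averaged over the two patterns, the prediction there disagrees with the pattern with probability at least $1/4$. Averaging over cells and patterns gives $\bar{\mathcal E}(a)\ge2\beta/4=2\alpha$, contrary to (2).

*Realizable case.* Let $P_p$ be uniform on $G$ and labeled by $p$. Fix a cell and the pattern outside it. Let $q(k,k')$ be the probability of predicting $+1$ at point $k'$ of the cell when its positive point is $k$.

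Couple the samples for $k$ and $k'$ by using the same inputs. With probability at least $3/4$, they differ in at most $r=8n/(DJK)$ places. By (2),
$$q(k,k')\ge e^{-\epsilon r}\big(q(k',k')-1/4\big).$$
If $e^{\epsilon r}\le K-1$, then $\sum_{k\ne k'}q(k,k')\ge q(k',k')-1/4$ for every $k'$. The mean number of mistakes in the cell is then
$$\frac1K\sum_k\Big[1-q(k,k)+\sum_{k'\ne k}q(k,k')\Big]\ge\frac34 .$$
Hence $\bar{\mathcal E}(a)\ge3/(4K)\ge3\alpha/2$, contrary to (2). ∎

A general private algorithm can do better, because it can read the pattern from two examples in different sites. Privacy limits how much of the pattern it may release. The learner below releases a coarse hash of the pattern when the block is light, which is all that accuracy then requires. It releases more bits when the block is heavy.

**Theorem 5.** *Fix $\alpha$, $\epsilon$ and $K$. For all sufficiently large $D$, the class $\mathcal H_{D,D,K}$ satisfies $n^{\rm ag}_{\rm opt}\le39D^2/(\alpha\epsilon)$.*

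*Proof.* Put $\tau=\alpha/3$, $m=\lceil4D^2/(\epsilon\tau)\rceil$ and $\Lambda=\lceil\log_2(1/\tau)\rceil$. The learner has three stages, each using its own $m$ examples. Each stage is $\epsilon$-DP given the earlier outputs, so the whole learner is $\epsilon$-DP. Below, $o(1)$ refers to $D\to\infty$ and is uniform in $P$.

*Stage 1: locating a block.* Give each site $v$ an independent uniform value $\varphi(v)\in[D]$. For $b\in[D]^D$, let $U_b$ be the union, over $i$, of the sites $v$ of type $i$ with $\varphi(v)=b_i$. Choose $b$ by private selection with score
$$\tfrac12\min_w\big[\widehat L(h_w)+\widehat P(U_b\triangle B_w)\big].$$
Scores of this form appear in [8]. Let $U$ be the selected set and $\hat w$ a minimizer in its score. Only $U$ is passed on, and $\hat w$ serves the analysis.

For any fixed $w$, take for $b$ the values of $\varphi$ on its sites. Then $U_b\supseteq B_w$ and $\mathbb EP(U_b\setminus B_w)\le1/D$. Private selection costs $O(D\ln D/(\epsilon m))=o(1)$.

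The concepts have VC dimension at most $D$. Given $\varphi$, the sets $U_b\triangle B_w$ form $D^D$ families of VC dimension at most $2$, so together they have VC dimension $O(D\ln D)$. Since $m\ge D^2$, Theorem 2 gives
$$\mathbb E\big[L(h_{\hat w})-\inf\nolimits_{\mathcal H}L\big]+\mathbb EP(U\triangle B_{\hat w})=o(1).\tag{3}$$
Both terms are nonnegative.

*Stage 2: releasing hash bits of the pattern.* Let $B_w^{-i}$ be $B_w$ without its site of type $i$, and define
$$\mu(w)=\min_iP(U\cap B_w^{-i}),\qquad\hat\mu(w)=\min_i\widehat P(U\cap B_w^{-i}).$$
Distinct blocks share at most one site, so
$$\hat\mu(w)\le\widehat P(U\setminus B_{\hat w})\quad\text{for every }w\ne\hat w.\tag{4}$$

Draw independent uniform maps $\chi_1,\dots,\chi_\Lambda:[K]\to\{0,1\}$, which act on patterns entrywise. For each $l\in[\Lambda]$, draw $\sigma_l\in\{0,1\}^{D\times D}$ with probability proportional to $\exp(2^{-l-1}\epsilon m\,q_l(\sigma))$, where
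$$q_l(\sigma)=\max\{\hat\mu(w):\chi_l(p(w))=\sigma\},\qquad\max\emptyset=0 .$$
The score $q_l$ changes by at most $1/m$ between neighbors. So draw $l$ is $2^{-l}\epsilon$-DP, and the stage is $\epsilon$-DP by composition.

Let $r$ be the largest $l\in[\Lambda]$ with $2^l\tau\le\mu(\hat w)$, or $0$ if there is none. Then $2^{-r}\mu(\hat w)\le2\tau$. With probability $1-o(1)$,
$$\hat\mu(\hat w)\ge\mu(\hat w)-\tau/2\qquad\text{and}\qquad\widehat P(U\setminus B_{\hat w})\le\tau/2 .$$
The first bound follows from Hoeffding's inequality and a union bound over the $D$ types. The second follows from (3) and Markov's inequality.

On this event, fix $l\le r$. By (4), the score of $\chi_l(p(\hat w))$ exceeds every other score by at least $2^l\tau-\tau\ge2^{l-1}\tau$. A different $\sigma_l$ is drawn with probability at most
$$2^{D^2}e^{-\epsilon m\tau/4}\le(2/e)^{D^2}.$$
Hence, with probability $1-o(1)$,
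$$\sigma_l=\chi_l(p(\hat w))\quad\text{for all }l\le r.\tag{5}$$

*Stage 3: choosing a classifier.* Define one candidate for each $r'\in\{0,\dots,\Lambda\}$, $i'\in[D]$ and $\rho\in[K]^D$. It predicts $-1$ outside $U$. At a point $(v,j,k)\in U$ of type $i$, it predicts $+1$ exactly in these two cases:

- $i=i'$ and $k=\rho_j$;
- $i\ne i'$ and $\chi_l(k)=(\sigma_l)_{ij}$ for all $l\le r'$.

Output a candidate by private selection with score $\widehat L$. There are $(\Lambda+1)DK^D=e^{O(D)}$ candidates. By Theorems 1 and 2, the expected risk of the output is within $o(1)$ of that of the best candidate.

Consider the candidate with $r'=r$, with $i'$ attaining the minimum in $\mu(\hat w)$, and with $\rho$ equal to row $i'$ of $p(\hat w)$. Under (5), it can differ from $h_{\hat w}$ on only two sets. One is $U\triangle B_{\hat w}$. The other consists of the negative points of $U\cap B_{\hat w}^{-i'}$ whose first $r$ hash bits equal those of the positive point in their cell.

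The maps $\chi_l$ are independent of Stage 1. Given that stage, the second set therefore has expected mass at most $2^{-r}\mu(\hat w)\le2\tau$. Together with (3), this bounds the expected excess risk by $2\tau+o(1)$, which is at most $\alpha$ for large $D$. Finally, $3m\le39D^2/(\alpha\epsilon)$. ∎

We can now state the main result.

**Theorem 6.** *For all $0<\alpha\le1/64$ and $0<\epsilon\le1$, with universal implied constants,*
$$\sup_{\mathcal H}\frac{n^{\rm re}_{\rm PS}}{n^{\rm re}_{\rm opt}}=\Theta\Big(\ln\frac1\alpha\Big),\qquad\sup_{\mathcal H}\frac{n^{\rm ag}_{\rm PS}}{n^{\rm ag}_{\rm opt}}=\Theta\Big(\ln\frac1\alpha+\frac\epsilon\alpha\Big).$$
*The suprema range over privately learnable classes of at least three concepts on countable domains.*

*Proof.* The upper bounds follow from Theorem 3 and $n^{\rm re}_{\rm opt}\le n^{\rm ag}_{\rm opt}$.

For the lower bounds, take $\mathcal H_{D,D,K}$ with $K$ even, $1/(4\alpha)\le K\le1/(2\alpha)$ and $D$ large. By Theorem 5, both denominators are at most $39D^2/(\alpha\epsilon)$. By Theorem 4,
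$$n^{\rm ag}_{\rm PS}\ge n^{\rm re}_{\rm PS}\ge\frac{cD^2\ln(1/\alpha)}{\alpha\epsilon},\qquad n^{\rm ag}_{\rm PS}\ge\frac{cD^2}{\alpha^2}.\qquad∎$$

Note that the sketch size in Lemma 3 depends only on $n$, $T$ and $\eta$. For any given bound on the number of draws, one large $N$ therefore serves in Theorem 4 for all sample sizes below the stated bounds. In particular, for the CDP the separations already hold for finite classes on finite domains.

It remains to express the agnostic gap in terms of the optimal sample size.

**Theorem 7.** *Write $n=n^{\rm ag}_{\rm opt}$. Every class as in Theorem 6 satisfies*
$$n^{\rm ag}_{\rm PS}\le C\big(n\ln n+\epsilon n^{3/2}\big).$$
*If $\epsilon\ge2\alpha\ln(1/\alpha)$, some class of VC dimension at most $2$ has $n=\Theta(\alpha^{-2})$ and $n^{\rm ag}_{\rm PS}\ge c\,\epsilon n^{3/2}/\ln n$.*

*Proof.* Put all the input mass on a point where two concepts differ. The Pinsker argument of Theorem 4 then gives $n\ge1/(512\alpha^2)$ for every class. With Theorem 3(b), this proves the first claim.

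For the second, take $\mathcal H_{D,1,2}$ with $D=\lfloor\epsilon/(\alpha\ln(1/\alpha))\rfloor\ge2$. By Theorem 4, $n^{\rm ag}_{\rm PS}\ge c\epsilon/(\alpha^3\ln(1/\alpha))$. It remains to show that $n\le C/\alpha^2$.

Give the sites independent uniform values $\varphi(v)\in[M]$, where $M=\lceil4/\alpha\rceil$. For $b\in[M]^D$ and $p\in[2]^D$, consider the classifier that predicts $+1$ at a point $(v,1,k)$ of type $i$ exactly when $\varphi(v)=b_i$ and $k=p_i$. These classifiers form a list $V$ of size $(2M)^D$. For each fixed concept, the list has a member that disagrees with it on expected mass at most $1/M$.

On $m$ examples, choose $F\in V$ by private selection with score $\frac12\min_h[\widehat L(h)+\widehat P(f\ne h)]$, and let $\hat h$ attain the minimum for $F$. Theorems 1 and 2 give
$$\mathbb E\big[L(\hat h)-\inf\nolimits_{\mathcal H}L+\widehat P(F\ne\hat h)\big]\le\frac1M+\frac{4\ln|V|}{\epsilon m}+\frac C{\sqrt m}.$$
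The sets $\{f\ne h\}$ have $\Pi(2m)\le|V|(2m+1)^2$. Use the second bound of Theorem 2, together with $L(\hat h)\ge\inf_{\mathcal H}L$ and $L(F)\le L(\hat h)+P(F\ne\hat h)$. This gives
$$\mathbb EL(F)-\inf\nolimits_{\mathcal H}L\le\frac2M+C\Big(\frac{D\ln(2M)}{\epsilon m}+\frac1{\sqrt m}\Big).$$
The right side is at most $\alpha$ once $m$ is a large enough universal multiple of $\alpha^{-2}$. ∎

## 5 Discussion

As an example, take $\epsilon=1$ in Theorem 7. There is a class of VC dimension at most two that can be learned privately with $O(\alpha^{-2})$ examples, the same order as without privacy. Every private posterior sampler needs $\Omega(\alpha^{-3}/\ln(1/\alpha))$ examples for it. Redrawing from the same posterior at each prediction does not help, since the Gibbs classifier and the single draw have the same expected risk.

The results also give a second meaning to the temperature recommended in [1]. The choice $\gamma\asymp\sqrt n$ corresponds to $\epsilon\asymp n^{-1/2}$. By Theorem 7, at that level of privacy a suitable CDP is within a logarithmic factor of the best private learner, for every class. When $\epsilon$ is polynomially larger, the worst-case loss is the factor $\epsilon\sqrt n$, up to a logarithm. The learners of Theorems 5 and 7 avoid this loss while still using the exponential mechanism. What they give up is a score that is a sum over examples.

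The separations are worst-case statements, and their classes come from the probabilistic method. We have treated only pure DP and expected error, and we make no claim about running time. We leave open whether a fixed prior on binary classifiers can match Theorem 3(b). For such priors, our agnostic upper and lower bounds differ by a factor of at most $O(\ln(1/\alpha))$.
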